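# CONTROL PROCEDURES THAT ATTAIN THE IDEAL LOSS WHEN THE RESPONSE IS MONOTONE BUT UNKNOWN

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** An operator chooses a setting $X_t$ and reads an output $Y_t=M(X_t)+Z_t$, which is to be kept near zero. Neither the monotone response $M$ nor the law of the disturbance is known, and $Z_t$ itself is never seen.

Comer [5] studied the proportional procedure $X_{t+1}=X_t-a_tY_t$ (type P1) and then a procedure that tunes the gain from the data (type P2). His main result on the latter, Theorem 3 of [5], is that $EY_n^2\to T(a_0)$, the loss at the gain $a_0$ that makes the signs of successive outputs uncorrelated. It assumes upper and lower bounds on the slope of $M$, a regular Gaussian disturbance with summable dependence, and a further condition on the controlled system. In general $T(a_0)$ exceeds the loss $T_M$ of the best fixed gain. In turn $T_M$ exceeds the *ideal loss* $\hat T$ of an operator who knows $M$, the law of the disturbance and its whole past.

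We show that $\hat T$ itself can be attained, and we find the optimal rate of approach for smooth responses and linearly predictable disturbances.

Sections 2 and 3 describe the process and the ideal loss. Section 4 defines a nonrandomized procedure P3 and two variants, P4 and P5. They require no knowledge beyond the range of the settings and the direction of the response. Section 5 gives inequalities valid for every disturbance sequence.

In Section 6 we assume only that $M$ is nondecreasing and uniformly continuous and that the disturbance is stationary with finite variance. The time average of the expected loss under P3 then tends to $\hat T$. Under the randomized variant P4, $EY_n^2\to\hat T$. For Gaussian disturbances with positive innovation variance the same holds under P5, which is not randomized. Thus on every process covered by Comer's Theorem 3, a procedure of the kind he admits replaces his limit $T(a_0)$ by the smallest possible one.

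In Section 7 the range of settings is bounded and $M$ has $s$ bounded derivatives, where $s\ge1$ is an unknown integer. Consider any disturbance sequence with bounded empirical moments of some order $p>4s$. The total loss of P3 is then within $O(n^{1/(2s+1)})$ of that of the best linear compensator of fixed order with bounded coefficients. Under Comer's slope bounds, the same is true of the best constant gain in a stable range. For a class of stationary disturbances that includes all centered invertible Gaussian ARMA sequences, P4 gives

$$EY_n^2-\hat T=O(n^{-2s/(2s+1)}).$$

Section 8 shows that no procedure improves this order uniformly in $M$, even for a known Gaussian autoregression. Section 9 returns to Comer's example.

The closest later work is of four kinds.

- Self-tuning regulators attain the minimum variance for linear plants with finitely many parameters [2], [9], [18]. There are extensions to parametrized nonlinearities [13], [21].
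- Among nonparametric results, Chen [4] drives the input to a constant setting, which leaves the predictable part of the disturbance uncompensated. Portier and Oulidi [15] take white noise and a control that enters additively in a known way.
- Simchowitz, Singh and Hazan [17] allow arbitrary bounded disturbances and an unknown plant, but the plant is linear.
- Universal prediction [1], [10] attains $\hat T$ in the case $M(x)=x$ with $M$ known, where the disturbance can be read off.

I know of no earlier procedure attaining $\hat T$ when both $M$ and the disturbance law are nonparametric, and of no minimax rate for this problem. The control papers just cited allow plant dynamics, which we, like Comer, exclude. Our procedures involve infinite sums, and no claim of computational efficiency is made.

Several tools are borrowed. Setting a predicted output to zero is the principle of [2]. Choosing a point at which a weighted family of bets cannot gain is defensive forecasting [20], applied in [14] to forecasts that affect their outcomes. The product update comes from [3], the mixture over stakes from [12], and truncation at the running maximum from [6]. Discarding errors at a bound is the anti-windup device of control engineering; compare [7]. Chaining against a negative quadratic term follows [8] and [16], and Section 8 uses Assouad's method [19]. The argument here combines these with the monotonicity of $M$, so that $M$ never has to be identified and no probing input is needed.

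**2. The process.** Settings lie in a known closed interval $I$, bounded or not, and

$$Y_t=M(X_t)+Z_t,\qquad t=1,2,\ldots. \tag{1}$$

By a change of origin, the target is $0$ and $0$ is interior to $I$. We always assume the following.

CONDITION A. $M$ is nondecreasing and uniformly continuous on $I$.

This is implied by Comer's slope bounds

$$0<\beta_*\le \frac{M(x)-M(x')}{x-x'}\le\beta^*,\qquad x\ne x'. \tag{2}$$

A *procedure* makes $X_t$ a measurable function of the earlier settings and outputs. A *randomized* procedure may also use a uniform random variable $U$ independent of $\{Z_t\}$. The process is called *stationary* if $\{Z_t\}$ is a two-sided strictly stationary sequence, unaffected by the control, with $EZ_t^2<\infty$.

Unmarked sums run over $1\le t\le n$. We write

$$\ell=1+\log n,\qquad \mu_p=n^{-1}\sum(1+|Z_t|)^p .$$

The letter $C$ denotes constants that may change from line to line but do not depend on $n$ or on the realized disturbances.

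**3. The ideal loss.** Let $J$ be the closure of $M(I)$. Let $\Pi$ and $\Pi_I$ be the nearest-point maps onto $J$ and $I$. For a stationary process put

$$\hat Z_t=E(Z_t\mid Z_{t-1},Z_{t-2},\ldots),\qquad W_t=\Pi(-\hat Z_t),\qquad \hat T=E(W_t+Z_t)^2. \tag{3}$$

When $J$ is the whole line, $\hat T$ is the least squares prediction error, as in [5]. Define $R(y,z)=(y+z)^2-(\Pi(-z)+z)^2$.

LEMMA 1. *For $y\in J$ and real $z,z'$,*

$$R(y,z)\ge(y-\Pi(-z))^2,\qquad R(\Pi(-z'),z)\le(z-z')^2,\qquad R(y,z)\le2R(y,z')+2(z-z')^2. \tag{4}$$

PROOF. Put $w=\Pi(-z)$ and $w'=\Pi(-z')$. We have $R(y,z)=(y-w)^2+2(y-w)(w+z)$, and the last product is nonnegative. This gives the first inequality. Next,

$$R(y,z)=R(y,z')-R(w,z')+2(y-w')(z-z')+2(w'-w)(z-z').$$

Apply $2ab\le a^2+b^2$ to the last two terms and use the first inequality. This gives the third inequality. It also gives the second, since for $y=w'$ the first and third terms vanish. ∎

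If $y_t$ is a square integrable $J$-valued function of $U,Z_{t-1},Z_{t-2},\ldots$, conditioning gives

$$E(y_t+Z_t)^2-\hat T=ER(y_t,\hat Z_t)\ge E(y_t-W_t)^2. \tag{5}$$

Hence no procedure has a loss below $\hat T$ at any time.

**4. Control procedures of types P3, P4 and P5.** Comer's P2 drives one correlation of the output to zero. Our procedure controls a countable family of correlations at once. We describe the family in three steps.

*Curves.* Put $I[r]=I$ if $I$ is bounded and $I[r]=I\cap[-r,r]$ otherwise. Let $I_t=I[1+\log t]$.

For positive integers $s,L$, let $\mathcal H(s,L)$ consist of the functions $f$ on $I[L]$ such that $f,\ldots,f^{(s-1)}$ are bounded by $L$ and $f^{(s-1)}$ has Lipschitz constant $L$. By Kolmogorov and Tikhomirov [11], for $0<\epsilon\le1$ this class has an $\epsilon$-net in the uniform norm with at most $\exp(C\epsilon^{-1/s})$ members, where $C=C(s,L,I)$. For $s=1$, polygonal paths on a grid give the bound $\exp(C_\epsilon L^2)$, with $C_\epsilon$ independent of $L$.

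For each $s,L$ and each $j\ge0$, fix a smallest $2^{-j}$-net inside $\mathcal H(s,L)$. Its members, continued as constants outside $I[L]$, are called *curves*. A curve $m$ from this net has cost

$$\kappa(m)=\log(\text{size of the net})+2\log\{(s+1)(L+1)(j+2)\}.$$

Then $\sum_m e^{-\kappa(m)}\le1$. If $I$ is bounded, $M\in\mathcal H(s,L)$ and $0<\epsilon\le1$, there is a curve with

$$\sup_I|m-M|\le\epsilon,\qquad\kappa(m)\le C\epsilon^{-1/s}. \tag{6}$$

Under Condition A alone, for each $\epsilon>0$ and $n$ there is a curve with

$$\sup_{I_n}|m-M|\le\epsilon,\qquad\kappa(m)\le C_{\epsilon,M}\,\ell^2. \tag{7}$$

To see (7), note that $M$ is uniformly within $\epsilon/2$ of a Lipschitz function. On $I_n$ that function agrees with a member of $\mathcal H(1,L)$ for some $L$ between $\ell$ and $C\ell$.

*Rules.* A rule $G$ takes a function $m$ and a sequence $z=(z_1,z_2,\ldots)$ and returns numbers $G_t(m,z)$ that use only $m$ and $z_1,\ldots,z_{t-1}$. Terms with nonpositive index are read as zero. There are three kinds, the last two being used only when $I$ is bounded.

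(a) $G_t=m(g(z_{t-1},\ldots,z_{t-d}))$ with $g\in\mathcal G$. A member of $\mathcal G$ truncates its $d$ arguments to $[-A,A]$ for an integer $A$, applies a polynomial with rational coefficients, and then applies $\Pi_I$. Each such $g$ is bounded and Lipschitz.

(b) $G_t$ is the median of $m(\min I)$, $-\sum_{i\le d}\alpha_iz_{t-i}$ and $m(\max I)$, with rational $\alpha_i$.

(c) $G_t=m(x_t)$, where $x_{t+1}=\Pi_I\{x_t-a(m(x_t)+z_t)\}$, with rational $a\ge0$ and rational $x_1\in I$.

Write the parameters of the rules in a prefix-free binary code whose length is at most a constant times the number of digits written. Let $\kappa(G)$ be the code length. Then $\sum_Ge^{-\kappa(G)}\le1$.

*Tests.* A *signal* is either the zero function, with cost $1$, or a pair $v=(m,G)$, with cost $\kappa(v)=\kappa(m)+\kappa(G)+1$ and values

$$v_t(x)=m(x)-G_t(m,z^m),\qquad z^m_t=Y_t-m(X_t). \tag{8}$$

The function $v_t$ is continuous and is known before $X_t$ is chosen. Let $S_j(y)=\operatorname{sgn}(y)(|y|-2^{1-j})_+$. A *test* $k=(v,v',i,j)$ consists of two signals and two integers of either sign. Put

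$$\phi_{k,t}(x)=2^i\{S_j(v_t(x))-S_{j-1}(v'_t(x))\},\qquad 
\pi_k=\frac{e^{-\kappa(v)-\kappa(v')}}{(|i|+3)^2(|j|+3)^2}. \tag{9}$$

Then $\sum_k\pi_k\le1$.

PROCEDURE P3. Begin with $w_{k,1}=\pi_k$. At time $t$ do the following.

1. Put $B_t=\max(1,|Y_1|,\ldots,|Y_{t-1}|)$. Let $b_{k,t}(x)$ be $\phi_{k,t}(x)$ truncated to $[-1/(2B_t),1/(2B_t)]$. Put $F_t(x)=\sum_kw_{k,t}b_{k,t}(x)$.
2. Let $X_t$ be the smallest $x\in I_t$ with $F_t(x)\ge0$. If there is none, let $X_t=\max I_t$.
3. Observe $Y_t$. Put $\tilde Y_t=0$ if $X_t=\min I_t$ and $Y_t>0$, or if $X_t=\max I_t$ and $Y_t<0$. Otherwise let $\tilde Y_t$ be $Y_t$ truncated to $[-B_t,B_t]$.
4. Put $w_{k,t+1}=w_{k,t}\{1+b_{k,t}(X_t)\tilde Y_t\}$.

The weights stay positive. If $\sum_kw_{k,t}\le1$, the series for $F_t$ converges uniformly, so $F_t$ is continuous. Thus $F_t(X_t)=0$ when $X_t$ is interior to $I_t$, while $F_t(X_t)\ge0$ when $X_t$ is the left end and $F_t(X_t)\le0$ when it is the right end. In each case $F_t(X_t)\tilde Y_t\le0$. By induction P3 is well defined, and

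$$\sum_kw_{k,t}\le1\quad\text{for all }t. \tag{10}$$

PROCEDURE P4. Run P3, but just before each time $t\ge2$, with probability $1/t$, discard all records and start P3 afresh. These decisions are independent and are made from the digits of $U$.

PROCEDURE P5. Take $X_1=0$. From time $2$ on run P4, with the fractional part of $Y_1$ in place of $U$.

**5. Properties of P3 for arbitrary disturbances.** Everything in this section holds for each real sequence $\{Z_t\}$. Fix $n$ and write $B=B_{n+1}$.

LEMMA 2. (i) *Let $k=(v,v',i,j)$, $\lambda=2^i$ and $D_t=\phi_{k,t}(X_t)/\lambda$. If $\lambda|D_t|\le1/(2B)$ for $t\le n$, then*

$$\sum D_t\tilde Y_t\le\lambda^{-1}\log(1/\pi_k)+\lambda\sum D_t^2Y_t^2. \tag{11}$$

(ii) *If $y_t\in M(I_t)$ and $u_t=M(X_t)-y_t$, then*

$$Y_t^2-(y_t+Z_t)^2=2u_tY_t-u_t^2\le2u_t\tilde Y_t-u_t^2+2|u_t|(B_{t+1}-B_t). \tag{12}$$

PROOF. In (i) the stakes are not truncated, so (10) gives $\pi_k\prod(1+\lambda D_t\tilde Y_t)\le1$. Now use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $|\tilde Y_t|\le|Y_t|$.

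In (ii) the equality holds because $y_t+Z_t=Y_t-u_t$. Since $M$ is monotone, $u_t\le0$ when $X_t=\min I_t$ and $u_t\ge0$ when $X_t=\max I_t$. So $u_tY_t\le0$ whenever step 3 discards $Y_t$. In all other cases $|Y_t-\tilde Y_t|=B_{t+1}-B_t$. ∎

LEMMA 3. *Let $g\in\mathcal G$, $x_t=g(Z_{t-1},\ldots,Z_{t-d})$ and $0<\delta<1$. Under Condition A there is $C=C(I,M,g,\delta)$ such that*

$$(1-\delta)\sum Y_t^2\le\sum(M(x_t)+Z_t)^2+\delta n+C\ell^3n^{1/2}\mu_2. \tag{13}$$

PROOF. Choose $t_0$ so that $I_{t_0}$ contains the range of $g$. By enlarging $C$ we may assume $n\ge t_0$. Put $u_t=M(X_t)-M(x_t)$. Since $|M|\le C\ell$ on $I_n$,

$$|u_t|\le C\ell,\qquad \sum Y_t^2\le C\ell^2n\mu_2,\qquad B\le C(n\mu_2)^{1/2}.$$

Sum (12) over $t\ge t_0$, and use $|u_t(Y_t-\tilde Y_t)|\le C\ell B$ for the earlier terms. We obtain

$$\sum\{Y_t^2-(M(x_t)+Z_t)^2\}\le2\sum u_t\tilde Y_t+C\ell B .$$

Take $m$ as in (7), and let $v$ be the signal formed from $m$ and the rule (a) for $g$. Then $|z^m_t-Z_t|\le\epsilon$ for $t\le n$. The function $g$ is Lipschitz and $M$ is uniformly continuous. We can therefore choose $\epsilon$ and $j$, independently of $n$, so that $D_t=S_j(v_t(X_t))$ is within $\delta$ of $u_t$. It follows that

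$$2\sum(u_t-D_t)\tilde Y_t\le\delta\sum(1+Y_t^2).$$

Apply (11) to $k=(v,0,i,j)$, with $\lambda$ a power of two of order $\ell^{-1}(n\mu_2)^{-1/2}$ and small enough that $\lambda|D_t|\le1/(2B)$. Here $\log(1/\pi_k)\le C\ell^2\mu_2^{1/2}$. Both terms on the right of (11) are at most $C\ell^3n^{1/2}\mu_2$, and (13) follows. ∎

For example, suppose $M$ has a root and $\sup_tEZ_t^2<\infty$. Taking $g$ constant gives $\limsup n^{-1}\sum E(Y_t^2-Z_t^2)\le0$. So on time average P3 does at least as well as the vanishing gains of Comer's Theorem 1, without his mixing condition C1.

**6. Properties of the procedures when the process is stationary.**

THEOREM 1. *Suppose that the process is stationary and satisfies Condition A. The interval $I$ may be unbounded.*

(i) *Under P3, $n^{-1}\sum EY_t^2\to\hat T$. If $\{Z_t\}$ is ergodic, then also $n^{-1}\sum Y_t^2\to\hat T$ almost surely.*

(ii) *Under P4,*
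$$EY_n^2\to\hat T\qquad\text{and}\qquad E(M(X_n)-W_n)^2\to0.$$

(iii) *If $\{Z_t\}$ is Gaussian and $\sigma^2=E(Z_t-\hat Z_t)^2>0$, the conclusions of* (ii) *also hold under P5.*

Comer's Condition C3 implies the hypothesis of (iii). His summability requirement, his Condition C4, the lower bound on the slope and the existence of a root of $M$ are not needed.

PROOF. (i) Fix $\delta>0$. By martingale convergence, $W_t$ is the $L^2$ limit of $\Pi(-E(Z_t\mid Z_{t-1},\ldots,Z_{t-d}))$ as $d\to\infty$. Since $M(I)$ is dense in $J$, each of these is an $L^2$ limit of variables $M(g_0(Z_{t-1},\ldots,Z_{t-d}))$, with $g_0$ a simple $I$-valued Borel function.

Under the law of $(Z_{t-1},\ldots,Z_{t-d})$, such a $g_0$ is a bounded almost sure limit of continuous $I$-valued functions. By the Weierstrass theorem, these are bounded pointwise limits of members of $\mathcal G$. Dominated convergence now gives $g\in\mathcal G$ with

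$$E\{M(g(Z_{t-1},\ldots,Z_{t-d}))+Z_t\}^2\le\hat T+\delta .$$

Divide (13) by $n$, take expectations, and let $n\to\infty$ and then $\delta\to0$. This gives $\limsup n^{-1}\sum EY_t^2\le\hat T$, and (5) gives the opposite bound.

In the ergodic case, (13) and the ergodic theorem give $\limsup n^{-1}\sum Y_t^2\le\hat T$ almost surely. For the opposite bound put $\xi_t=Z_t-\hat Z_t$. Then

$$Y_t^2=(W_t+Z_t)^2+R(M(X_t),\hat Z_t)+2M(X_t)\xi_t-2W_t\xi_t .$$

By the ergodic theorem the first and last terms average to $\hat T$ and $0$. The second is nonnegative. The terms $M(X_t)\xi_t$ are martingale differences with variances at most $C(1+\log t)^2$, so they average to $0$ almost surely.

(ii) The most recent start of P3 up to time $n$ occurs at time $r\le n$ with probability $r^{-1}\prod_{t=r+1}^n(1-1/t)=1/n$. It is independent of $\{Z_t\}$. By stationarity,

$$E_{\rm P4}\,Y_n^2=n^{-1}\sum E_{\rm P3}\,Y_t^2. \tag{14}$$

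Now apply (i) and (5).

(iii) A stationary Gaussian sequence is reversible. So, given $Z_2,Z_3,\ldots$, the variable $Y_1=M(0)+Z_1$ is normal with variance $\sigma^2$. A unimodal density $f$ satisfies $\sum_{k\in\mathbb Z}f(x+k)\le1+2\sup f$. Hence the conditional density of the fractional part $U$ of $Y_1$ is at most $\Lambda=1+1/\sigma$.

Let $E^*$ denote expectation when $U$ is replaced by a uniform variable independent of $\{Z_t\}$. For $n\ge3$ put

$$Z'_n=E(Z_n\mid Z_2,\ldots,Z_{n-1}),\qquad \eta_n=E(\hat Z_n-Z'_n)^2.$$

By stationarity and martingale convergence, $\eta_n\to0$. The variable $R(M(X_n),Z'_n)$ is a nonnegative function of $U,Z_2,\ldots,Z_{n-1}$. Using (5), and the last inequality of (4) twice, we get

$$\begin{aligned}EY_n^2-\hat T&\le2ER(M(X_n),Z'_n)+2\eta_n\\&\le2\Lambda E^*R(M(X_n),Z'_n)+2\eta_n\\&\le4\Lambda(E^*Y_n^2-\hat T)+(4\Lambda+2)\eta_n.\end{aligned} \tag{15}$$

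Since $E^*Y_n^2$ is the loss of P4 at its step $n-1$, the right side tends to zero. ∎

**7. Rates when the settings are bounded.** In this section $I$ is bounded and $M$ is a nondecreasing member of $\mathcal H(s,L)$. Comer's bounds (2) place $M$ in such a class with $s=1$. Write $N=n^{1/(2s+1)}$.

THEOREM 2. *Let $I$ be bounded, let $M\in\mathcal H(s,L)$ be nondecreasing, and let $p>4s$. For every real sequence $\{Z_t\}$ and every $n$, P3 satisfies*

$$\sum Y_t^2\le\inf_{\{y_t\}}\sum(y_t+Z_t)^2+C\mu_p\,n^{1/(2s+1)}, \tag{16}$$

*where the infimum is over either of the following families.*

(i) *The linear compensators $y_t=\Pi(-\sum_{i\le d}\alpha_iZ_{t-i})$ with $\sum_i|\alpha_i|\le A$. Here $C=C(I,s,L,p,d,A)$.*

(ii) *Provided $M$ also satisfies* (2), *the sequences $y_t=M(x_t)$ produced on the same disturbances by P1, with any starting point and any constant gain $a\in[0,a^*]$, where $a^*<2/\beta^*$. Here $C=C(I,s,L,p,\beta_*,\beta^*,a^*)$.*

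Part (ii) compares P3 with the best gain chosen after the whole record is known, and it needs no stochastic assumption.

Call a rule $G$ *stable with constant* $\Gamma$ if $G_t(M,Z)\in M(I)$ and

$$|G_t(m,z)-G_t(M,Z)|\le\Gamma\epsilon$$

whenever $\sup|m-M|\le\epsilon$ and $\sup_t|z_t-Z_t|\le\epsilon$. The theorem rests on the next lemma.

LEMMA 4. *Let $G$ be stable with constant $\Gamma$, let $K=\kappa(G)+\ell$, and let $p>4s$. Then, with $C=C(I,s,L,p,\Gamma)$,*

$$\sum Y_t^2-\sum(G_t(M,Z)+Z_t)^2\le C\mu_p\{N+Kn^{2/(p+2)}\}. \tag{17}$$

PROOF. Put $u_t=M(X_t)-G_t(M,Z)$, so that $|u_t|\le2L$. We have $B\le C(n\mu_p)^{1/p}$, and $\sum|Y_t|^q\le Cn\mu_p$ for $1\le q\le p$. By (12), the left side of (17) is at most

$$2\sum u_t\tilde Y_t-\sum u_t^2+4LB. \tag{18}$$

*Decomposition of $u_t$.* Write $\epsilon_j=2^{-j}$ and $h_j=\epsilon_j^{-1/s}+K$. Let $j_0$ be the largest integer with $\epsilon_{j_0}\ge2L$, and $j_1$ the smallest with $\epsilon_{j_1}\le1/n$. By (6), (8) and stability, for $j_0<j\le j_1$ there is a signal $v^j=(m_j,G)$ with

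$$|v^j_t(X_t)-u_t|\le\epsilon_j\quad(t\le n),\qquad\kappa(v^j)\le Ch_j .$$

The signal $v^{j_0}=0$ has the same properties. Put

$$e^j_t=S_j(v_t^j(X_t)),\qquad D^j_t=e^j_t-e^{j-1}_t.$$

Then $|e^j_t-u_t|\le3\epsilon_j$, and $e^j_t=0$ when $|u_t|\le\epsilon_j$. Therefore $|D^j_t|\le9\epsilon_j$, and $D^j_t=0$ when $|u_t|\le\epsilon_j$. Summing a geometric series,

$$\sum_j(D^j_t)^2\le81\sum_{j:\,\epsilon_j<|u_t|}\epsilon_j^2\le108\,u_t^2. \tag{19}$$

Also $\sum_jD^j_t=e^{j_1}_t$, and $\sum(u_t-e^{j_1}_t)\tilde Y_t\le C\mu_p$.

*One level.* Fix $j$ and $q\in\{2,p\}$. Put $\lambda_0=\{h_j/(n\epsilon_j^2)\}^{2/(q+2)}$. Let $\lambda=2^i$ be the largest power of two not exceeding $\min\{\lambda_0,1/(18\epsilon_jB)\}$. Then (11) applies to $k=(v^j,v^{j-1},i,j)$. It is legitimate to choose this test after seeing the data, because (11) holds for all tests simultaneously.

Since $|j|\le C\ell$ and $|i|\le C\log(2nK\mu_p)$, we have $\log(1/\pi_k)\le C\mu_p^{1/2}h_j$. Hence

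$$\lambda^{-1}\log(1/\pi_k)\le C\mu_ph_j(\lambda_0^{-1}+\epsilon_jn^{1/p}).$$

The inequality $x\le\frac1{216}+Cx^{q/2}$, with $x=\lambda Y_t^2$, gives

$$\lambda\sum(D^j_t)^2Y_t^2\le\tfrac1{216}\sum(D^j_t)^2+C\lambda_0^{q/2}\epsilon_j^2n\mu_p .$$

Substituting the value of $\lambda_0$,

$$\sum D^j_t\tilde Y_t\le\tfrac1{216}\sum(D^j_t)^2+C\mu_p\left\{h_j^{q/(q+2)}(n\epsilon_j^2)^{2/(q+2)}+h_j\epsilon_jn^{1/p}\right\}. \tag{20}$$

*Summation over levels.* By (19), twice the sum over $j$ of the first terms in (20) is cancelled by $-\sum u_t^2$ in (18).

Write $\epsilon_j=\rho_jN^{-s}$. Then $\epsilon_j^{-1/s}=N\rho_j^{-1/s}$ and $n\epsilon_j^2=N\rho_j^2$. The first term in braces is at most

$$N\rho_j^{(4-q/s)/(q+2)}+K^{q/(q+2)}(n\epsilon_j^2)^{2/(q+2)}.$$

For $\rho_j\ge1$ take $q=p$. The exponent of $\rho_j$ is negative because $p>4s$, so these levels contribute at most $C\{N+Kn^{2/(p+2)}\}$.

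For $\rho_j<1$ take $q=2$. The exponent is positive, so these levels contribute at most $C\{N+(KN)^{1/2}\}\le C(N+K)$.

Finally $\sum_jh_j\epsilon_j\le C(\ell+K)\le CK$, and $1/p\le2/(p+2)$. This accounts for the last term of (20) and for $4LB$ in (18), and proves (17). ∎

PROOF OF THEOREM 2. A median moves by no more than the largest change in its arguments. So a rule of kind (b) with $\sum_i|\alpha_i|\le A$ is stable with constant $\max(1,A)$.

For kind (c) put $\gamma=\min(\beta_*,2/a^*-\beta^*)>0$. By (2), the map $x\mapsto x-aM(x)$ has Lipschitz constant at most $1-\gamma a$ for $0\le a\le a^*$. The settings $x_t$ and $x'_t$ generated from $(M,Z)$ and $(m,z)$ therefore satisfy

$$|x'_{t+1}-x_{t+1}|\le(1-\gamma a)|x'_t-x_t|+2a\epsilon .$$

Thus $|x'_t-x_t|\le2\epsilon/\gamma$, and the rule is stable with constant $1+2\beta^*/\gamma$.

Given a member of either family, round its parameters toward zero on a dyadic grid with mesh between $n^{-2}/2$ and $n^{-2}$. The result is a stable rule with $\kappa(G)\le C\ell$. For $t\le n$ the rounding changes $y_t$ by at most $C\mu_1/n$. This is immediate in case (i). In case (ii), the distance between the two settings starts below $n^{-2}$ and grows at step $t$ by at most $n^{-2}(L+|Z_t|)$.

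The total loss therefore changes by at most $C\mu_1^2\le C\mu_p$. Since $2/(p+2)<1/(2s+1)$, (17) gives (16). ∎

THEOREM 3. *Let $I$ be bounded. Suppose that the process is stationary, that $Z_t$ has moments of all orders, and that*

$$\hat Z_t=\sum_{i\ge1}\alpha_iZ_{t-i},\qquad\sum_{i\ge1}i^\nu|\alpha_i|<\infty\quad\text{for some }\nu>s.$$

*Then, uniformly over nondecreasing $M\in\mathcal H(s,L)$,*

$$\sum(EY_t^2-\hat T)\le Cn^{1/(2s+1)}\ \text{ under P3},\qquad EY_n^2-\hat T\le Cn^{-2s/(2s+1)}\ \text{ under P4}. \tag{21}$$

*If $\{Z_t\}$ is Gaussian with $\sigma^2>0$, the second bound also holds under P5.*

The procedures do not depend on $s$, $L$, $\nu$ or the $\alpha_i$.

PROOF. Take $d=\lceil N^{s/\nu}\rceil$, and round $\alpha_1,\ldots,\alpha_d$ as above to $\alpha'_1,\ldots,\alpha'_d$. Let $G$ be the resulting rule of kind (b). It is stable with a constant independent of $n$, and $\kappa(G)\le Cd\ell$. Moreover $G_t(M,Z)=\Pi(-Z''_t)$, where $Z''_t=\sum_{i\le\min(d,t-1)}\alpha'_iZ_{t-i}$.

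By (5) and the second inequality of (4),

$$\sum\{E(G_t(M,Z)+Z_t)^2-\hat T\}\le\sum E(\hat Z_t-Z''_t)^2\le C\sum(t^{-2\nu}+d^{-2\nu}+n^{-2})\le CN.$$

Since $\nu>s$, we can fix $p>4s$ so large that $d\ell\,n^{2/(p+2)}\le CN$. Taking expectations in (17) gives the first bound in (21), and (14) gives the second. For P5 use (15) together with

$$\eta_n\le E\Big(\sum_{i\ge n-1}\alpha_iZ_{n-i}\Big)^2\le Cn^{-2\nu}. \qquad ∎$$

**8. The rates cannot be improved.** We use the disturbance of Comer's numerical example. It is the centered Gaussian sequence with $EZ_tZ_{t+i}=c^i$, where $0<c<1$. Here $\hat Z_t=cZ_{t-1}$ and $\sigma^2=1-c^2$.

THEOREM 4. *Let $I$ be bounded and let $\{Z_t\}$ be this sequence. Fix an integer $s\ge1$ and numbers $0<\delta<\beta$. Let $\mathcal N$ be the class of responses $M(x)=\beta x+f(x)$ with $f,f',\ldots,f^{(s)}$ bounded by $\delta$. There is $c_1>0$ such that for every $n\ge3$ and every procedure, randomized or not,*

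$$\sup_{M\in\mathcal N}(EY_n^2-\hat T)\ge c_1n^{-2s/(2s+1)},\qquad\sup_{M\in\mathcal N}\sum(EY_t^2-\hat T)\ge c_1n^{1/(2s+1)}. \tag{22}$$

The procedure may know $c$, $\beta$, $\delta$, $s$ and $n$. All members of $\mathcal N$ satisfy (2) and lie in one class $\mathcal H(s,L)$. So the orders in Theorem 3, and hence in Theorem 2(i), are exact, with no logarithmic gap.

PROOF. *The responses.* Choose $0<r\le\frac12$ with $[-r,r]\subset I$. Divide $[-r,r]$ into $Q$ cells of width $h=2r/Q$, with centers $x^1,\ldots,x^Q$. Let $\psi$ be smooth, with $0\le\psi\le1$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. For $\omega\in\{-1,1\}^Q$ put

$$f_\omega(x)=\tau\sum_j\omega_j\psi((x-x^j)/h),\qquad M_\omega(x)=\beta x+f_\omega(x),\qquad\tau=\gamma h^s.$$

Take $\gamma\le\beta/24$ so small that every $M_\omega$ lies in $\mathcal N$, whatever $Q$ may be. Let $\omega^j$ be $\omega$ with its $j$th sign reversed.

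Fix $3\le t\le n$, and let $P_\omega$ be the law of $\mathcal O=(U,Y_1,\ldots,Y_{t-2})$. Note that $\mathcal O$ determines $X_1,\ldots,X_{t-1}$.

*Neighboring responses are hard to distinguish.* Given $U$, the output $Y_1$ is normal with mean $M_\omega(X_1)$ and variance $1$. Given the past, each later $Y_i$ is normal with variance $\sigma^2$ and mean

$$M_\omega(X_i)+cY_{i-1}-cM_\omega(X_{i-1}).$$

Let $n_j$ count the settings $X_1,\ldots,X_{t-2}$ in the interior of cell $j$. The chain rule for Kullback–Leibler divergence gives

$$\mathrm{KL}(P_\omega,P_{\omega^j})\le8\sigma^{-2}\tau^2E_\omega n_j .$$

Since $\sum_jn_j\le n$, the inequalities of Pinsker and Jensen give, for the total variation distance,

$$Q^{-1}\sum_j\mathrm{TV}(P_\omega,P_{\omega^j})\le\{4\sigma^{-2}\tau^2n/Q\}^{1/2}\le\tfrac14, \tag{23}$$

provided $Q=\lceil C_0n^{1/(2s+1)}\rceil$ with $C_0$ a large constant.

*No setting suits both.* Define the observable quantity $\chi=cX_{t-1}-cY_{t-1}/\beta$ and the disjoint events $V_j=\{|\chi-x^j|\le h/8\}$. Under $M_\omega$,

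$$-\hat Z_t=\beta\chi+cf_\omega(X_{t-1}).$$

On $V_j$ this lies in $[-\beta r,\beta r]\subset M_\omega(I)$. So on $V_j$ we have $R(M_\omega(X_t),\hat Z_t)=\Delta_\omega^2$, where

$$\Delta_\omega=\beta(X_t-\chi)+f_\omega(X_t)-cf_\omega(X_{t-1}).$$

Regard $\Delta_\omega$ as a function of $(\mathcal O,\chi)$, and consider a point of $V_j$. If $|X_t-\chi|>h/8$, then $|\Delta_\omega|\ge\beta h/8-2\tau\ge\tau$. Otherwise $|X_t-x^j|\le h/4$, and so $|\Delta_\omega-\Delta_{\omega^j}|\ge2(1-c)\tau$. In both cases

$$\Delta_\omega^2+\Delta_{\omega^j}^2\ge(1-c)^2\tau^2\quad\text{on }V_j. \tag{24}$$

*Averaging.* Since $I$ is bounded, there is a constant $A$ with $P_\omega(|Y_{t-2}|\le A)\ge\frac34$ for all $\omega$. Given $\mathcal O$, the variable $\chi$ is normal with a fixed positive variance, and its mean is uniformly bounded when $|Y_{t-2}|\le A$. On that event its conditional density on $[-r,r]$ is at least a constant $p_0>0$, for every $\omega$.

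Integrate (24) over $\chi$, and then against the minimum of $P_\omega$ and $P_{\omega^j}$. This gives

$$E_\omega(\Delta_\omega^2;V_j)+E_{\omega^j}(\Delta_{\omega^j}^2;V_j)\ge p_0\frac h4(1-c)^2\tau^2\left\{\tfrac34-\mathrm{TV}(P_\omega,P_{\omega^j})\right\}.$$

Sum over $j$, average over $\omega$, and use (5) and (23). The average over $\omega$ of $EY_t^2-\hat T$ is at least $p_0r(1-c)^2\tau^2/8$, which is of order $n^{-2s/(2s+1)}$.

The same family $\{M_\omega\}$ serves for all $3\le t\le n$, and the terms for $t=1,2$ are nonnegative. Both parts of (22) follow. ∎

**9. Numerical example.** Take $M(x)=x$, unbounded settings and the disturbance of Section 8. Table 1 evaluates the formulas of [5] for P1 and P2. The last row is the limit $\hat T=1-c^2$ given by Theorem 1.

TABLE 1. *Limiting loss*

| Procedure | $c=.1$ | $.3$ | $.5$ | $.7$ | $.9$ |
|---|---|---|---|---|---|
| P2 | 1.078 | 1.085 | .900 | .582 | .199 |
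| P1, best gain | 1.000 | 1.000 | .889 | .581 | .199 |
| P4 or P5 | .990 | .910 | .750 | .510 | .190 |

The ratio $T(a_0)/\hat T$ equals $(1+c)/(1+c^2)$. It exceeds $1$ for every $0<c<1$ and reaches $(1+\sqrt2)/2$ at $c=\sqrt2-1$.

Negative correlation gives a wider gap. The limiting loss of P1 with gain $0<a<2$ is

$$\frac{2(1-c)}{(2-a)\{1-(1-a)c\}},$$

which is at least $1$ when $-1<c<0$. The limiting loss of P4 and P5 is still $1-c^2$, and this tends to zero as $c\to-1$.
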